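# Downlink MIMO Channel Feedback by Fixed Linear Compression: Exact Stability Threshold and Bit Exponent over a Sector

Claude

*Autonomous unpublished manuscript*

**Abstract**—In frequency division duplex (FDD) massive MIMO, the user equipment (UE) can avoid estimating path parameters by feeding back quantized linear measurements of the channel. Shrestha, Shao, Hong, Ma and Fu proved that $K$-path channels are recoverable from two random compression schemes, and suggested that tailored compression might save feedback. We determine the limit of such savings for a fixed compression that must serve every channel. We assume noiseless pilots, bounded gains, uniform linear arrays with at least $2K$ antennas each, and spatial frequencies in a proper sector. No path separation is assumed. First, Lipschitz-stable recovery is possible from $6K-2$ real rank-one measurements, and is impossible from any $6K-3$ linear measurements. Second, as a common uniform quantizer is refined, the best decay of the worst-case mean squared error (MSE) with $B$ feedback bits is $2^{-B/(3K-1)}$, up to unquantified constants. The maximum likelihood estimator (MLE) attains it. By comparison, Gaussian compression on large arrays needs $8K$ measurements and gives $2^{-B/(4K)}$. The lower bounds follow from a parity argument on the limits of colliding paths.

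## I. Introduction

In an FDD system, the base station (BS) learns the downlink channel from bits returned by the UE. A channel with $K$ paths is described by $4K$ real numbers, namely two angles and one complex gain per path. The UE could estimate and quantize these numbers, but this requires two-dimensional harmonic retrieval on a device with little computing power.

Shrestha *et al.* [1] studied a lighter alternative. The UE takes $R$ linear measurements, adds Gaussian dither and quantizes, and the BS computes the MLE. Their Scheme 1 uses a dense Gaussian matrix, and their Scheme 2 uses rank-one measurements formed by Gaussian pilots and combiners. Up to logarithmic factors, their guarantees require $R$ of order $K$ and $K^2$, respectively, and give an MSE of order $R^{-1/2}$. Both proofs rest on a *set-restricted eigenvalue condition* (S-REC) [2], which says that compression keeps distinct channels apart.

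Two questions follow. How few measurements can keep all channels apart? And how many bits can be saved by designing the compression for the channel model, as proposed in the conclusion of [1]?

**Contributions.** We answer both questions in the worst-case, high-resolution sense. The arrays have at least $2K$ antennas each, and the spatial frequencies lie in a proper sector (Assumption 1).

- **Exact Stability Threshold.** Call a compression stable if it satisfies the S-REC with some positive constant and no additive slack. For every $K$, the least number of real measurements in a stable compression is $6K-2$. The lower bound covers all real-linear maps. The matching design has the rank-one form of Scheme 2 and uses $3K-1$ distinct pilots.

- **Exact Bit Exponent.** Fix any linear compression and refine its uniform quantizer. Whatever the dither and decoder, the worst-case MSE is at least a constant times $2^{-B/(3K-1)}$. With noiseless pilots, our design and the MLE of [1] attain this decay.

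- **Cost of Random Compression.** Both Gaussian schemes of [1] are almost surely stable at $R=8K$. For fixed $K$ and $R<8K$, both fail to be injective with probability tending to one as the arrays grow.

**Notation.** We write $\mathrm j=\sqrt{-1}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The real points of a variety $X$ are denoted by $X(\mathbb R)$. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the channel model and the compression. They never depend on the quantizer resolution or on the small parameter $\tau$.

## II. Signal Model and Background

### A. Signal Model

The UE and the BS have uniform linear arrays with $M$ and $N$ antennas. The channel is

$$
[\mathbf H]_{m,m'}=\sum_{k=1}^K\beta_k\,e^{-\mathrm jmu_k+\mathrm jm'u_k'},\qquad 0\le m<M,\quad 0\le m'<N. \tag{1}
$$

Here $u_k=\frac{2\pi d}{\lambda}\sin\theta_k$ and $u'_k=\frac{2\pi d}{\lambda}\sin\phi_k$ are the spatial frequencies of arrival and departure, $d$ is the antenna spacing, and $\lambda$ is the wavelength.

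**Assumption 1.** *We have $M,N\ge2K$, $|\beta_k|\le\kappa$, and $u_k,u_k'\in[-\omega,\omega]$, where $\kappa>0$ and $0<\omega<\pi$.*

The sector condition allows all angles when $d<\lambda/2$. When $d=\lambda/2$, it excludes an arbitrarily small neighborhood of endfire. Let $\Gamma$ be the set of these channels.

A *compression* is a real-linear map $\mathcal A:\mathbb C^{M\times N}\to\mathbb R^R$. In Scheme 1 of [1], its matrix has i.i.d. centered Gaussian entries. In Scheme 2,

$$
[\mathcal A(\mathbf H)]_t=\Re(\mathbf a_t^{\mathrm H}\mathbf H\mathbf s_t), \tag{2}
$$

where the combiners $\mathbf a_t$ and pilots $\mathbf s_t$ are independent, with i.i.d. circular Gaussian entries.

The UE sends $\mathbf r=\mathcal Q(\mathcal A(\mathbf H)+\mathbf v)$, where $\mathbf v$ is a dither. The scalar quantizer $\mathcal Q$ divides $[-1,1]$ into $Q$ cells of length $\Delta=2/Q$ and extends the two outer cells to infinity. The feedback costs $B=R\log_2Q$ bits. We measure performance by

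$$
\mathcal E(\mathcal A,Q)=\inf_{\mathbf v,\widehat{\mathbf H}}\ \sup_{\mathbf H\in\Gamma}\ \mathbb E\|\widehat{\mathbf H}(\mathbf r,\mathbf v)-\mathbf H\|^2. \tag{3}
$$

The infimum is over all estimators and all dither laws that do not depend on $\mathbf H$, including zero dither. Pilots are noiseless. Additive pilot noise can be absorbed into $\mathbf v$, so our lower bounds also cover it.

**Definition 1.** *A compression is* stable *if there is $\gamma>0$ such that*

$$
\|\mathcal A(\mathbf H-\mathbf H')\|\ge\gamma\|\mathbf H-\mathbf H'\|\quad\text{for all }\mathbf H,\mathbf H'\in\Gamma. \tag{4}
$$

Equivalently, the S-REC of [1] holds with a single $\gamma$ for every slack $\epsilon>0$. By homogeneity, (4) says that $\|\mathcal A(\mathbf E)\|\ge\gamma\|\mathbf E\|$ for every sum $\mathbf E$ of $2K$ paths in the sector, with arbitrary gains.

### B. Limits of Linear Feedback: Prior Art

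The tradeoff between bit depth and measurement count is well studied for sparse vectors [3]. Counting quantization cells gives a worst-case error of at least order $K/(RQ)$; see [4]. Since injectivity needs $R\ge4K$, this yields the lower bound $c\,2^{-B/(2K)}$ on the MSE. Related work treats measurement lower bounds for sparse MIMO channels [5], Gaussian measurements of spectrally sparse signals [6], and minimax errors in multivariate super-resolution [7].

Our question is closest to the theory of *$k$-regular maps*, which send any $k$ distinct points to linearly independent vectors. Topological lower bounds for these maps come from configuration spaces [8], [9]. They cannot give more than $4K$ here, because $z\mapsto(1,z,\dots,z^{2K-1})$ is already a complex $2K$-regular map of the plane.

Buczyński, Januszkiewicz, Jelisiejew and Michałek [10] construct $k$-regular maps by shrinking the domain and counting dimensions on the punctual Hilbert scheme. Their planar constructions correspond to $8K-2$ real measurements in our setting. These methods therefore place the stability threshold between $4K$ and $8K-2$.

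Our upper bound adapts the shrinking idea of [10] to real positions, complex gains and rank-one measurements. The main new results are the matching lower bound and its quantitative form. The use of an odd degree to force a real solution is familiar from phase retrieval [11].

## III. Proposed Approach

### A. Polynomial Representation

Put $x=\tan(u/2)$, $y=\tan(u'/2)$ and $L=\tan(\omega/2)$. A path direction is then a point $p=(x,y)\in[-L,L]^2$. Let $\mathcal P$ be the space of complex polynomials of degree less than $M$ in $x$ and less than $N$ in $y$. It has the basis $f^{(m)}(x)g^{(m')}(y)$, where

$$
f^{(m)}=(1-\mathrm jx)^m(1+\mathrm jx)^{M-1-m},\qquad g^{(m')}=(1+\mathrm jy)^{m'}(1-\mathrm jy)^{N-1-m'}.
$$

Identify $\mathbf H$ with the functional $\psi\in\mathcal P^*$ defined by $\psi(f^{(m)}g^{(m')})=[\mathbf H]_{m,m'}$, and set $\|\psi\|=\|\mathbf H\|$. Let $e_p$ denote evaluation at $p$.

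Since $e^{-\mathrm ju}=(1-\mathrm jx)/(1+\mathrm jx)$, a path with gain $\beta$ becomes $\tilde\beta e_p$, where

$$
\tilde\beta=\beta(1+\mathrm jx)^{1-M}(1-\mathrm jy)^{1-N}.
$$

On the sector, $|\tilde\beta|$ and $|\beta|$ are within constant factors of each other.

Every compression has the form

$$
[\mathcal A(\psi)]_t=\Re\,\psi(F_t),\qquad F_t\in\mathcal P. \tag{5}
$$

Rank-one measurements correspond to products. Indeed, $\mathbf a^{\mathrm H}\mathbf H\mathbf s=\psi(fg)$ for $f=\sum_m\bar a_mf^{(m)}$ and $g=\sum_{m'}s_{m'}g^{(m')}$.

### B. Operations at UE

The design is fixed offline. Draw $3K-1$ pairs of polynomials $f_t(x),g_t(y)$, of degrees less than $M$ and $N$, with i.i.d. complex Gaussian coefficients. Choose a small $\eta>0$. Let $\mathbf a_t$ and $\mathbf s_t$ be the vectors that correspond to

$$
f_t(\eta x)\quad\text{and}\quad g_t(\eta y). \tag{6}
$$

When pilot $\mathbf s_t$ arrives, the UE computes $\mathbf a_t^{\mathrm H}\mathbf H\mathbf s_t$. It then dithers and quantizes the real and imaginary parts. This gives $R=6K-2$ measurements of the form (2), with combiners $\mathbf a_t$ and $\mathrm j\mathbf a_t$, at a cost of order $MK$ flops. The combiners are scaled so that $\mathcal A(\Gamma)\subset[-1,1]^R$.

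### C. MLE Recovery at BS

We take $\mathbf v\sim\mathcal N(\mathbf 0,\Delta^2\mathbf I)$. As in [1], the BS maximizes $\Pr(\mathbf r\mid\mathbf H)$ over the compact set $\Gamma$. It does not need to know $\mathbf v$.

## IV. Recoverability Analysis

### A. Preliminaries

As paths collide, the spans of their evaluation functionals approach spaces that contain derivatives. The Hilbert scheme records these limits.

Let $\mathcal H_n$ be the Hilbert scheme of ideals $I\subset\mathbb C[x,y]$ of codimension $n$. It contains the vanishing ideal of every set of $n$ distinct points. Let $Z_n\subset\mathcal H_n$ be the reduced subvariety of ideals supported at the origin. The spaces

$$
V_I=(\mathbb C[x,y]/I)^*
$$

form a vector bundle $V$ of rank $n$. All these objects are defined over $\mathbb R$.

**Fact 1** (Fogarty [12], Briançon [13]). *The variety $\mathcal H_n$ is smooth of dimension $2n$. The map that sends an ideal to its zeros, counted with multiplicity, is proper. The variety $Z_n$ is projective and irreducible of dimension $n-1$.*

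The images in $\mathbb C[x,y]/I$ of the polynomials of total degree at most $i$ grow strictly with $i$ until they fill the quotient. Hence total degree $n-1$ suffices. For $n\le2K$, it follows that $V$ is a subbundle of the trivial bundle with fiber $\mathcal P^*$. In particular, evaluations at $2K$ distinct points are linearly independent in $\mathcal P^*$.

The lower bounds use three lemmas. The first computes an intersection number. We write $s(W)=c(W)^{-1}$ for the total Segre class of a bundle $W$.

**Lemma 1.** *For $n\ge1$,*

$$
\int_{Z_n}s_{n-1}(V\oplus V)=\frac1n\binom{3n-2}{n-1}. \tag{7}
$$

*This integer is odd if $n=2m+1$ and the binary expansion of $m$ has no two adjacent ones.*

Call such an $n$ *admissible*. For example, $n=1,3,5$ give the values $1,7,143$. Generating series for these characteristic classes are known [15]. Appendix A derives (7) from a formula of Haiman [14].

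**Lemma 2.** *Let $n_1,\dots,n_J$ be admissible with sum $2K$, and let $p_1,\dots,p_J\in\mathbb R^2$ be distinct. Let $\mathcal A$ be any compression with $R\le6K-J-1$. Then there are real ideals $I_i$ of codimension $n_i$, supported at $p_i$, and a nonzero $\psi\in V_{I_1}\oplus\dots\oplus V_{I_J}\subset\mathcal P^*$ with $\mathcal A(\psi)=0$.*

The proof is in Appendix B. To turn $\psi$ into physical channels, we need real path directions and a bound on the gains.

**Lemma 3.** *Let $n\le2K$, $I\in Z_n(\mathbb R)$, $\psi\in V_I$ and $\rho>1$. For all small $\tau>0$, there are distinct $q_1,\dots,q_n\in\mathbb R^2$ and coefficients $b_i\in\mathbb C$ such that*

$$
\|q_i\|=O(\tau),\qquad |b_i|=O(\tau^{-\rho(n-1)}),\qquad \Big\|\sum_ib_ie_{q_i}-\psi\Big\|=O(\tau).
$$

*The constants may depend on $I$, $\psi$ and $\rho$.*

That a real punctual ideal deforms to distinct real points is due to Briançon and Galligo [16]. Appendix C proves the rates. By translation, the lemma applies at any real center.

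### B. The Stability Threshold

**Theorem 1.** *Let $K\ge1$, and suppose that Assumption 1 holds.*

*(a) No compression with $R\le6K-3$ is stable.*

*(b) For almost every draw of $(f_t,g_t)_{t=1}^{3K-1}$, the design (6) is stable for all sufficiently small $\eta>0$. It has $R=6K-2$.*

The proof is in Appendix D.

**Remark 1.** The bounds meet for every $K$ for an arithmetic reason. Separating the even and odd binary positions writes $K-1=m_1+m_2$, where neither term has adjacent ones. Thus $2K$ is always a sum of two admissible numbers, and Lemma 2 applies with $J=2$.

**Remark 2.** Stability costs more than injectivity. The function $z=(y+2L)(1-\mathrm jx)/(1+\mathrm jx)$ is one-to-one on the sector. The polynomials $(1+\mathrm jx)^{2K-1}z^t$, for $0\le t<2K$, lie in $\mathcal P$. By the classical Vandermonde argument, they give an injective compression with $R=4K$. Theorem 1 shows that stability needs exactly $2K-2$ more measurements.

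### C. The Optimal Bit Exponent

An unstable compression has fewer entries to quantize, so it might still be the better use of a bit budget. The next theorem rules this out. Define

$$
\alpha(R)=\begin{cases}0,&R<4K,\\[2pt] \dfrac{4K-3}{10K-5-R},&4K\le R\le6K-3,\\[6pt] 1,&R\ge6K-2.\end{cases}
$$

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) For every fixed compression $\mathcal A$, there is $c>0$ such that, for all sufficiently large $Q$,*

$$
\mathcal E(\mathcal A,Q)\ \ge\ c\,Q^{-2\alpha(R)}\ \ge\ c\,2^{-B/(3K-1)}. \tag{8}
$$

*Unless $R=6K-2$, the ratio $\mathcal E(\mathcal A,Q)/2^{-B/(3K-1)}$ grows at least as a positive power of $Q$.*

*(b) If $\mathcal A$ satisfies (4) and $\mathcal A(\Gamma)\subset[-1,1]^R$, then the MLE of Section III-C satisfies, for every $Q\ge2$,*

$$
\sup_{\mathbf H\in\Gamma}\mathbb E\|\widehat{\mathbf H}-\mathbf H\|^2\le\frac{80R}{\gamma^2Q^2}.
$$

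*In particular, the design of Theorem 1(b) has worst-case MSE at most $C\,2^{-B/(3K-1)}$.*

The proof is in Appendix E.

### D. Analysis of the Gaussian Schemes

**Theorem 3.** *Suppose that Assumption 1 holds, and draw $\mathcal A$ according to Scheme 1 or Scheme 2.*

*(a) If $R\ge8K$, then $\mathcal A$ is stable almost surely.*

*(b) Fix $K$, $\omega$, $\kappa$ and $R\le8K-1$. As $\min(M,N)\to\infty$, the probability that $\mathcal A$ is injective on $\Gamma$ tends to zero.*

Part (a) is a standard dimension count. Both parts are proved in Appendix F.

**Remark 3.** A UE that extracts the $4K$ parameters can spend $B/(4K)$ bits on each. Since (1) is Lipschitz, its MSE is $O(2^{-B/(2K)})$. At high resolution, the three strategies compare as follows.

| UE strategy | Real numbers quantized | Bits per halving of the worst-case MSE |
|---|---|---|
| Parameter extraction | $4K$ | $2K$ |
| Best fixed linear compression | $6K-2$ | $3K-1$ |
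| Fixed Gaussian compression, large arrays | $8K$ | $4K$ |

For large $K$, tailoring the compression saves about a quarter of the bits, and no fixed linear design saves more. The rank-one restriction of Scheme 2 costs nothing in either linear row of the table.

**Remark 4.** Our criterion differs from that of the MSE theorems in [1]. Those concern a given channel, with probability taken over the matrix. Here one matrix serves all channels, as in the S-REC. Our lower bounds do not cover errors averaged over a redrawn matrix, matrices that change with $Q$, or unequal bit allocations. Also, [1] obtains $\gamma=1/2$ for normalized matrices, with additive slack. Our $\gamma$ is not quantified and may be very small, so we claim no gain at a few bits per measurement.

## V. Conclusion

For $K$-path channels in a proper sector, with at least $2K$ antennas per array, stable linear feedback takes exactly $6K-2$ real measurements. The best worst-case MSE of a fixed compression with a fine uniform quantizer decays as $2^{-B/(3K-1)}$. Colliding paths are responsible for both limits.

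Two problems remain open. One is to find the best stability constant at a given number of measurements. The other is the full range $\omega=\pi$. Our lower bounds hold there by restriction, and the proof of Theorem 3(a) still applies, so that threshold lies between $6K-2$ and $8K$.

## Appendix A: Proof of Lemma 1

Let $E=V^*$, with fiber $\mathbb C[x,y]/I$. The torus that scales $x$ and $y$ acts on $\mathcal H_n$. Its fixed points are the monomial ideals $I_\mu$, where $\mu$ is the Young diagram of exponents $(a,b)$ with $x^ay^b\notin I_\mu$. For a cell of $\mu$, let $l_1$ and $l_2$ count the cells beyond it in the $x$ and $y$ directions.

We use the following formula of Haiman [14]. Let $W$ be an equivariant vector bundle on $\mathcal H_n$ with character $W_\mu$ at $I_\mu$, where $E_\mu=\sum_{(a,b)\in\mu}t_1^at_2^b$. The equivariant Euler characteristic of $W|_{Z_n}$ is $\sum_\mu w_\mu W_\mu$, where

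$$
w_\mu=\frac{(1-t_1)(1-t_2)\,E_\mu\prod_{(a,b)\in\mu\setminus\{(0,0)\}}(1-t_1^at_2^b)}{\prod_{\text{cells of }\mu}(1-t_1^{1+l_1}t_2^{-l_2})(1-t_1^{-l_1}t_2^{1+l_2})}. \tag{9}
$$

Let $S$ be a symmetric homogeneous integer polynomial of degree $n-1$ in $n$ variables. Take $W=S(L_1-1,\dots,L_n-1)$, where the $L_i$ are the formal line bundle summands of $E$. This is an integer polynomial in the exterior powers of $E$, so (9) applies by linearity.

The Chern character of $W$ is $S(\xi_1,\dots,\xi_n)$ plus higher terms, where the $\xi_i$ are the Chern roots of $E$. Riemann–Roch for projective varieties [18, §18.3] therefore gives $\chi(Z_n,W)=\int_{Z_n}S(\xi)$.

Set $t_1=e^z$ and $t_2=e^{-z}$, with $z\ne0$ real. The denominators in (9) are nonzero. The numerator vanishes if $(1,1)\in\mu$, so only hooks contribute.

Consider the hook with $i$ cells beyond the corner in the $x$ direction. Its hook lengths are $n$, then $1,\dots,i$, then $1,\dots,n-1-i$. As $z\to0$,

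$$
z^{n-1}w_\mu\to\frac{(-1)^{n-1-i}}{n\,i!\,(n-1-i)!},\qquad z^{1-n}W_\mu\to S(i,i-1,\dots,i-n+1).
$$

Consequently,

$$
\int_{Z_n}S(\xi)=\frac1n\sum_{i=0}^{n-1}\frac{(-1)^{n-1-i}}{i!\,(n-1-i)!}\,S(i,\dots,i-n+1)=\frac{S(1,\dots,1)}n.
$$

The last step holds because the sum is a divided difference of order $n-1$, which extracts the coefficient of $i^{n-1}$.

Now let $S$ be the part of degree $n-1$ in $s(V\oplus V)=\prod_i(1-\xi_i)^{-2}$. Then $S(1,\dots,1)=\binom{3n-2}{n-1}$, which proves (7).

For $n=2m+1$, division by $n$ does not change parity. By Kummer's theorem, $\binom{6m+1}{2m}$ is odd exactly when $2m$ and $4m+1$ add without a binary carry. This holds when $m$ has no adjacent ones. ∎

## Appendix B: Proof of Lemma 2

Let $X$ be the product of the varieties $Z_{n_i}$, translated to the points $p_i$. It is projective over $\mathbb R$, of dimension $2K-J$. Let $U$ be the bundle on $X$ with fiber $\bigoplus_iV_{I_i}$. By the Chinese remainder theorem, this fiber equals $V_{I_1\cap\dots\cap I_J}$, so it embeds in $\mathcal P^*$.

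Let $Y$ be the bundle of lines in $U\oplus U$. Its dimension is

$$
D=(2K-J)+(4K-1)=6K-J-1.
$$

In (5), write $F_t=F_t'-\mathrm jF_t''$ with real polynomials $F_t',F_t''$. The linear forms

$$
(\psi',\psi'')\longmapsto\psi'(F_t')+\psi''(F_t'') \tag{10}
$$

are sections of $\mathcal O_Y(1)$ defined over $\mathbb R$. Append $D-R$ zero sections to obtain a section of $\mathcal O_Y(1)^{\oplus D}$.

By the definition and multiplicativity of Segre classes [18, §§3.1–3.2], the top Chern number of this bundle is

$$
\int_Yc_1(\mathcal O_Y(1))^D=\int_Xs_{2K-J}(U\oplus U)=\prod_{i=1}^J\int_{Z_{n_i}}s_{n_i-1}(V\oplus V).
$$

It is odd by Lemma 1.

For any section of a rank-$D$ bundle on a $D$-dimensional variety, the top Chern class is represented by a zero-cycle on the zero scheme of the section [18, Prop. 14.1]. This holds over any field and needs no smoothness or transversality. Over $\mathbb R$, every nonreal closed point has degree two. Our zero scheme therefore has a real point.

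This point consists of real ideals $I_i$ and a nonzero real pair $(\psi',\psi'')$, up to scale, on which all the forms (10) vanish. Put $\psi=\psi'+\mathrm j\psi''$. Then $\psi\ne0$ and $\Re\,\psi(F_t)=0$ for all $t$. ∎

## Appendix C: Proof of Lemma 3

We perturb $I$ by a small grid, using coordinates in which dilations act linearly.

*Step 1: A monomial limit.* Choose an integer $w\ge n$ with $(w+1)/w\le\rho$. For $s>0$, let $\delta_s$ be the dilation $(x,y)\mapsto(s^wx,s^{w+1}y)$, acting on finite subschemes and hence on $\mathcal H_n$.

Every ideal in $Z_n$ contains $(x,y)^n$. On $\mathbb R[x,y]/(x,y)^n$, the dilation acts with distinct weights on distinct monomials. Hence $\delta_sI$ converges to a monomial ideal $I_\mu$ as $s\to\infty$.

*Step 2: Coordinates.* Let $U_\mu\subset\mathcal H_n$ be the set of ideals for which the monomials in $\mu$ form a basis of the quotient. It is open, affine and invariant under dilations. Its coordinate ring is generated by the coefficients that express the other monomials in this basis [14]. Each such coefficient is defined over $\mathbb R$, vanishes at $I_\mu$, and is multiplied by a power of $s$ under $\delta_s$.

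By smoothness, some $2n$ of these coefficients form local coordinates $\Xi$ at $I_\mu$. On all of $U_\mu$, we have $\Xi\circ\delta_s=D_s\Xi$ with $D_s$ diagonal. Choose a neighborhood $\mathcal W$ of $I_\mu$ in $U_\mu(\mathbb R)$ that $\Xi$ maps diffeomorphically onto an open ball of radius $3r$ about zero.

*Step 3: A grid with the same limit.* Let $G$ be the ideal of the $n$ points $\mu\subset\mathbb R^2$, as in Hartshorne's construction [17]. For $(a,b)\notin\mu$, it contains

$$
\prod_{0\le i<a}(x-i)\prod_{0\le i<b}(y-i).
$$

Modulo $G$, every monomial outside $\mu$ thus reduces to a combination of its proper divisors in $\mu$. It follows that $G\in U_\mu$, that $\delta_sG\to I_\mu$ as $s\to0$, and that $\Xi(\delta_sG)=O(s^w)$.

Replace $I$ and $G$ by fixed dilates, which changes only constants. We may then assume that $\delta_sI$ for $s\ge1$, and $\delta_sG$ for $s\le1$, lie in $\mathcal W$ and satisfy $\|\Xi\|\le r$.

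*Step 4: The perturbation.* For $0<\varepsilon\le1$, define $I_\varepsilon\in\mathcal W$ by

$$
\Xi(I_\varepsilon)=\Xi(I)+\Xi(\delta_\varepsilon G).
$$

For $1\le s\le1/\varepsilon$, linearity gives $\Xi(\delta_sI_\varepsilon)=\Xi(\delta_sI)+\Xi(\delta_{s\varepsilon}G)$, which has norm at most $2r$. The set $\mathcal W\cap\{\|\Xi\|\le2r\}$ is compact, so the continuous path $\delta_sI_\varepsilon$ cannot leave $\mathcal W$. Taking $s=1/\varepsilon$ shows that $\delta_{1/\varepsilon}I_\varepsilon\to G$ as $\varepsilon\to0$.

A real ideal close to $G$ has exactly one zero near each point of $G$. Conjugation must fix that zero, so it is real. Therefore $I_\varepsilon$ is the ideal of $n$ real points $q_i$ with $\|q_i\|=O(\varepsilon^w)$ and mutual distances at least $c\varepsilon^{w+1}$.

Put $\tau=\varepsilon^w$. The mutual distances are at least $c\tau^\rho$, and $\|\Xi(I_\varepsilon)-\Xi(I)\|=O(\tau)$.

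*Step 5: The coefficients.* The subspace $V_I\subset\mathcal P^*$ depends smoothly on $I$. Hence some $\psi_\tau=\sum_ib_ie_{q_i}$ satisfies $\|\psi_\tau-\psi\|=O(\tau)$. The polynomial

$$
\Lambda_i(p)=\prod_{k\ne i}\frac{\langle p-q_k,\,q_i-q_k\rangle}{\|q_i-q_k\|^2}
$$

lies in $\mathcal P$, equals one at $q_i$, and vanishes at the other points. Its coefficients are $O(\tau^{-\rho(n-1)})$. The same bound holds for $b_i=\psi_\tau(\Lambda_i)$. ∎

## Appendix D: Proof of Theorem 1

### A. Lower Bound

If $R<4K$, take $2K$ distinct directions in the sector. Their evaluations span a space of real dimension $4K$, on which $\mathcal A$ has a nontrivial kernel. Scaling a kernel vector shows that $\mathcal A$ is not injective on $\Gamma$.

The remaining case follows from the next lemma by letting $\tau\to0$.

**Lemma 4.** *Let $4K\le R\le6K-3$, and put $\ell=6K-2-R$ and $\nu=(4K-3)/\ell$. Fix $p_1\in(-L,L)^2$. For all small $\tau>0$, there are $\psi_\tau,\psi_\tau'\in\Gamma$, with gains at most $\kappa/2$, such that*

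$$
\|\psi_\tau-\psi_\tau'\|\ge c\tau^\nu,\qquad\|\mathcal A(\psi_\tau-\psi'_\tau)\|\le C\tau^{\nu+1}. \tag{11}
$$

*Each of the two channels has one of its $K$ path directions within $O(\tau)$ of $p_1$.*

*Proof.* We have $1\le\ell\le2K-2$. Put $h=\lceil\ell/2\rceil$, so that $1\le h\le K-1$. Write $K-h$ as a sum of $h$ nonnegative integers, each at most $\lceil(K-h)/h\rceil\le(K-1)/h$. Split each of them into its even and odd binary positions. This gives $J=2h$ integers $m_i$ without adjacent ones.

The numbers $n_i=2m_i+1$ are admissible and sum to $2K$. Label them so that $n_1$ is the largest. Then

$$
2\le n_1-1\le\frac{4(K-1)}\ell,\qquad 6K-J-1\ge6K-\ell-2=R.
$$

Choose further distinct centers $p_2,\dots,p_J$ in $(-L,L)^2$. Lemma 2 gives a nonzero $\psi$ with $\mathcal A(\psi)=0$.

Apply Lemma 3 to each component of $\psi$, with $\rho=(4K-3)/(4K-4)$. Then $\rho(n_i-1)\le\nu$. We obtain a sum $\tilde\psi_\tau$ of $2K$ paths in the sector, with gains $O(\tau^{-\nu})$, such that $\|\tilde\psi_\tau-\psi\|=O(\tau)$. Thus $\|\tilde\psi_\tau\|\ge c$ and $\|\mathcal A(\tilde\psi_\tau)\|=O(\tau)$.

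For a small constant $c_0$, all gains of $c_0\tau^\nu\tilde\psi_\tau$ are at most $\kappa/2$. Assign $K$ of its paths to $\psi_\tau$, and assign the other $K$, with negated gains, to $\psi_\tau'$. Since $n_1\ge3$, each channel can be given a path from the first cluster. ∎

### B. Upper Bound

We use a standard consequence of semialgebraic dimension theory [19].

**Fact 2.** *Let $\mathcal S$ be semialgebraic, let $\Theta$ be a finite-dimensional real vector space, and let $\mathcal B\subset\mathcal S\times\Theta$ be semialgebraic. If every fiber of $\mathcal B$ over $\mathcal S$ has codimension greater than $\dim\mathcal S$ in $\Theta$, then the projection of $\mathcal B$ to $\Theta$ has measure zero.*

Let $\mathcal S$ consist of the pairs formed by an ideal $I\in Z_{2K}(\mathbb R)$ and a complex line in $V_I$. By Fact 1, its real dimension is at most

$$
(2K-1)+(4K-2)=6K-3.
$$

For $\psi\ne0$, the complex bilinear form $(f,g)\mapsto\psi(fg)$ is nonzero, so its zero set has real codimension two. The $3K-1$ equations $\psi(f_tg_t)=0$ involve separate variables and have total codimension $6K-2$. By Fact 2, for almost every draw, the continuous function

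$$
\sigma(I)=\min_{\psi\in V_I,\ \|\psi\|=1}\big\|(\psi(f_tg_t))_t\big\|
$$

is positive on the compact set $Z_{2K}(\mathbb R)$. Let $2\sigma_0$ be its minimum there.

There is $\tau_0>0$ such that $\sigma(I)\ge\sigma_0$ whenever $I$ is the ideal of $2K$ distinct points of $[-\tau_0,\tau_0]^2$. Otherwise, by properness, a sequence of violating ideals would converge to a point of $Z_{2K}(\mathbb R)$ at which $\sigma\le\sigma_0$.

Take $\eta\le\tau_0/L$. For a sum $\psi=\sum_kb_ke_{p_k}$ of $2K$ paths in the sector, put $\psi^\eta=\sum_kb_ke_{\eta p_k}$. Up to the fixed scaling of the combiners, the design (6) measures the vector $(\psi^\eta(f_tg_t))_t$. Its norm is at least $\sigma_0\|\psi^\eta\|$.

Finally, $\psi^\eta(x^ay^b)=\eta^{a+b}\psi(x^ay^b)$. So $\psi\mapsto\psi^\eta$ is the restriction of an invertible linear map, and $\|\psi^\eta\|\ge c\|\psi\|$. This proves (4). ∎

## Appendix E: Proof of Theorem 2

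### A. Lower Bound

If $R<4K$, two distinct channels have identical measurements, so $\mathcal E(\mathcal A,Q)\ge c$. Assume from now on that $R\ge4K$.

Close measurements can still lie on opposite sides of a quantizer threshold. We handle this by shifting both channels by a small random amount.

Rows with $F_t=0$ never distinguish two channels and can be ignored. Choose $p_1\in(-L,L)^2$ at which all remaining $F_t$ are nonzero. Choose a unit complex number $\zeta$ with $\Re(\zeta F_t(p_1))\ne0$ for all these rows. For $p$ near $p_1$, we then have

$$
c_1\le|\Re(\zeta F_t(p))|\le C_1.
$$

Set $\varepsilon_0=\min\{1/2,\ c_1/(8R(C_1+3))\}$.

For large $Q$, we claim that there are channels $\psi,\psi'$, with gains at most $\kappa/2$ and with path directions $p,p'$ tending to $p_1$, such that

$$
\|\mathcal A(\psi-\psi')\|\le\varepsilon_0\Delta,\qquad\|\psi-\psi'\|\ge c\Delta^{\alpha(R)}. \tag{12}
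$$

If $R\le6K-3$, use Lemma 4 with $\tau$ a small multiple of $\Delta^{1/(\nu+1)}$, and note that $\nu/(\nu+1)=\alpha(R)$. If $R\ge6K-2$, take $p=p'=p_1$, $\psi=0$, and $\psi'$ a small multiple of $\Delta e_{p_1}$.

Let $s$ be uniform on $[0,1]$ and independent of $\mathbf v$. Define

$$
\psi(s)=\psi+s\Delta\zeta e_p,\qquad\psi'(s)=\psi'+s\Delta\zeta e_{p'}.
$$

Both lie in $\Gamma$ for large $Q$. The shift changes their difference by $o(\Delta)$. Hence their measurements differ by at most $2\varepsilon_0\Delta$, and their distance remains at least $c\Delta^{\alpha(R)}$.

Condition on $\mathbf v$. The $t$th outputs can differ only if $[\mathcal A(\psi(s))]_t+v_t$ is within $2\varepsilon_0\Delta$ of a threshold. This quantity is affine in $s$, with slope between $c_1\Delta$ and $C_1\Delta$ in absolute value. At most $C_1+3$ thresholds are relevant, and each contributes probability at most $4\varepsilon_0/c_1$. By a union bound over the rows, the two feedback vectors coincide with probability at least $1/2$.

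When they coincide, the estimator returns the same value under both channels. Its two squared errors then sum to at least $\frac12\|\psi(s)-\psi'(s)\|^2$. Averaging over $s$ and the two channels gives

$$
\mathcal E(\mathcal A,Q)\ge\tfrac18\min_s\|\psi(s)-\psi'(s)\|^2\ge c\,Q^{-2\alpha(R)}.
$$

It remains to compare exponents, using $2^{-B/(3K-1)}=Q^{-2R/(6K-2)}$. For $4K\le R\le6K-3$,

$$
\alpha(R)=\frac{4K-3}{4K-3+\ell}<\frac R{R+\ell}=\frac R{6K-2}.
$$

The inequality $\alpha(R)<R/(6K-2)$ is immediate for $1\le R<4K$ and for $R>6K-2$. Equality holds at $R=6K-2$. ∎

### B. Upper Bound

Let $d_t(x)$ be the distance from $x\in[-1,1]$ to the $t$th observed cell. That cell meets $[-1,1]$ in an interval of length $\Delta$. Its likelihood $\pi_t(x)$ therefore satisfies

$$
\frac1{\sqrt{2\pi}}\,e^{-(d_t(x)+\Delta)^2/(2\Delta^2)}\le\pi_t(x)\le e^{-d_t(x)^2/(2\Delta^2)}.
$$

Put $\mathbf x=\mathcal A(\mathbf H)$ and $\hat{\mathbf x}=\mathcal A(\widehat{\mathbf H})$. We have $d_t(x_t)\le|v_t|$. Comparing the likelihood of the MLE with that of $\mathbf H$ gives

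$$
\sum_td_t(\hat x_t)^2\le\sum_t(|v_t|+\Delta)^2+R\Delta^2\ln(2\pi).
$$

Also, $|\hat x_t-x_t|\le d_t(\hat x_t)+\Delta+|v_t|$ and $\mathbb E(|v_t|+\Delta)^2\le4\Delta^2$. Thus

$$
\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le(16+2\ln(2\pi))R\Delta^2\le20R\Delta^2.
$$

Applying (4) with $\Delta=2/Q$ completes the proof. ∎

## Appendix F: Proof of Theorem 3

*(a)* The sums of $2K$ paths form a semialgebraic cone of dimension at most $8K$. The unit vectors in its closure form a compact set $\mathcal S$ of dimension at most $8K-1$. In either scheme, the condition that one row vanishes on a given $\psi\ne0$ has codimension at least one in the parameters of that row. By Fact 2, $\mathcal A$ almost surely has no zero on $\mathcal S$ when $R\ge8K$. Compactness gives (4).

*(b)* Removing rows preserves a failure of injectivity, so take $R=8K-1$. We exhibit a local pattern that forces a kernel vector, and then show that it occurs somewhere in the sector. This follows the barrier method used for random zero sets [20].

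*Limiting processes.* Write $u=a/M$ and $u'=b/N$. Up to normalization, measurement $t$ of a path is $\Re(\beta G_t(a,b))$. In Scheme 1,

$$
G_t(a,b)=\frac1{\sqrt{MN}}\sum_{m,m'}z_{t,m,m'}\,e^{-\mathrm jma/M+\mathrm jm'b/N},
$$

with i.i.d. $\mathcal{CN}(0,1)$ coefficients. In Scheme 2, $G_t(a,b)=X_t(a)Y_t(b)$, where the independent factors are the analogous sums in one variable.

The covariances of these Gaussian sums converge as Riemann sums. Their mean squared increments are bounded by the squared distance times an absolute constant, which gives tightness. They therefore converge in law, locally uniformly, to stationary circular Gaussian processes. The limiting spectral measures are uniform on a square or an interval.

The limiting covariances decay at infinity, so the limits are jointly mixing under the diagonal shift $(a,b)\mapsto(a+1,b+1)$.

Each limiting Gaussian process also has full support among the continuous functions on a compact box. Otherwise its support, a closed linear subspace, would be annihilated by a nonzero complex measure on the box. The Fourier transform of that measure would be entire and would vanish on an open real set, which is impossible.

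*The pattern.* For $1\le k\le2K$, let $\chi_k$ be continuous, equal to one on $[k-\frac14,k+\frac14]$, and zero on the other such intervals. On $[0,2K+1]^2$, consider the $8K-1$ functions

$$
-\mathrm j\chi_k(a),\qquad\chi_k(a)(a-k),\qquad\chi_k(a)(b-k)\qquad(1\le k\le2K),
$$

$$
\chi_k(a)-\chi_1(a)\qquad(2\le k\le2K).
$$

Each is a product of a function of $a$ and a function of $b$. For $2K$ paths with $(a_k,b_k)$ near $(k,k)$, the corresponding measurements are

$$
\Im\beta_k,\qquad(a_k-k)\Re\beta_k,\qquad(b_k-k)\Re\beta_k,\qquad\Re\beta_k-\Re\beta_1.
$$

Fix $\Re\beta_1=1$. As a function of the other $8K-1$ real parameters, this system has a nondegenerate zero at $\beta_k=1$, $(a_k,b_k)=(k,k)$. By invariance of the Brouwer degree, a nearby zero persists whenever the $G_t$ are uniformly close enough to the displayed functions.

*Occurrence.* This closeness is an open event. By full support, it has positive probability for the limiting processes of either scheme. By mixing, it almost surely occurs in some diagonal translate of the box.

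Given $\varepsilon>0$, choose finitely many translates such that it occurs in one of them with probability at least $1-\varepsilon$. Their union is an open event, so its probability for finite arrays has lower limit at least $1-\varepsilon$. For large $M,N$, all these translates lie inside the sector.

On this event, $\mathcal A$ annihilates a sum of $2K$ distinct paths with $\Re\beta_1=1$. The sum is nonzero because $M,N\ge2K$. After scaling, it is the difference of two channels in $\Gamma$. ∎
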